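\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Man}{\mathcal M}
\newcommand{\Hyp}{\mathbb H}
\newcommand{\eps}{\varepsilon}
\newcommand{\PT}{\mathsf P}
\newcommand{\Np}{\mathcal N_p}
\newcommand{\Fh}{\mathcal F^{\mathrm h}_{p,\beta}}
\newcommand{\Fg}{\mathcal F^{\mathrm g}_{p}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Sec}{Sec}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

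\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Negative Curvature Changes the Exponent:\\
Optimal Higher-Order Complexity under Horospherical Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the Riemannian \(p\)-th-order oracle complexity (\(p\ge2\)) of
strongly horospherically (\(h\)-)convex optimization under a curvature bound
\(\Sec\le-\kappa^2\). Put \(Q_p=L_pR^{p-1}/\mu\) and
\(K_p=Q_p/(\kappa R)^{p-1}\). At fixed accuracy, the best previous bound on
hyperbolic space is
\(\widetilde O_p(1+\min\{Q_p,K_p\}^{2/(3p+1)})+O(\log(1+\kappa R))\), which
has the Euclidean exponent.

We show that this exponent is not optimal. On every Hadamard manifold with
\(\Sec\le-\kappa^2\), a deterministic method needs only
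\(O_p(1+\min\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\})\) queries, plus a doubly
logarithmic accuracy term. The bound has no logarithmic factor and no
separate localization cost. On high-dimensional hyperbolic space we prove a
lower bound that matches both terms up to constants, even for randomized
methods. It follows that \(h\)-convexity and geodesic convexity separate
already at \(\kappa R=1\), where they require \(\Theta_p(Q_p^{1/(2p)})\) and
\(\Omega_p(Q_p^{2/(3p+1)})\) queries, respectively.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a \(\mu\)-strongly convex function whose \(p\)-th derivative is
\(L_p\)-Lipschitz and whose minimizer lies within distance \(R\) of a given
point. In Euclidean space, the cost of minimizing it with a \(p\)-th-order
oracle is governed by \(Q_p^{2/(3p+1)}\), where \(Q_p=L_pR^{p-1}/\mu\)
\citep{ASS19,KS20}. On a Hadamard manifold, the answer depends on how
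convexity is generalized. Negative curvature makes geodesically
(\(g\)-)convex problems harder \citep{HM21,CB22,CB23}. It can make
horospherically (\(h\)-)convex problems easier \citep{CK25}.

\citet{Han26} developed the higher-order theory of both classes. For strongly
\(h\)-convex objectives, that paper attains the Euclidean rate, up to
logarithms, on every Hadamard manifold. On hyperbolic space of curvature
\(-\kappa^2\), it first reduces the radius to \(\min\{R,4/\kappa\}\). This
lowers the condition parameter to the order of \(\min\{Q_p,K_p\}\), where
\(K_p=L_p/(\mu\kappa^{p-1})\), but keeps the exponent \(2/(3p+1)\). The
accompanying lower bound has the same exponent. Its instances, however, have
\(\kappa R=O_p(1/Q_p)\), so they do not settle the complexity at a prescribed
value of \(\kappa R\).

\paragraph{Main Results.}
We prove that the correct condition term is
\[
 \Np=\min\bigl\{Q_p^{2/(3p+1)},\;K_p^{1/(2p)}\bigr\}.
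\]
The upper bound (Theorem~\ref{thm:upper}) holds on every Hadamard manifold
with \(\Sec\le-\kappa^2\), and it loses no logarithmic factor. For
\(\kappa R\ge1\), the exponent drops from \(2/7\) to \(1/4\) at \(p=2\), and
from \(1/5\) to \(1/6\) at \(p=3\). The reason is that horoball localization
continues below the curvature scale: \(N\) further gradients locate the
minimizer to within \(4/(\kappa\sqrt N)\).

The lower bound (Theorem~\ref{thm:lower}) holds on hyperbolic space, at small
and large radii, and for randomized methods. It matches both \(\Np\) and the
accuracy term. Without strong convexity, the same arguments show that the
optimal error after \(N\) queries eventually decays as \(N^{-(2p+1)}\), in
place of the Euclidean \(N^{-(3p+1)/2}\) (Theorem~\ref{thm:weak}). Finally,
strongly \(g\)-convex objectives on the same hyperbolic space still require
\(\Omega_p(Q_p^{2/(3p+1)})\) queries when \(\kappa R\le1\)
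(Theorem~\ref{thm:g}). The two classes therefore have different exponents at
bounded curvature.

\paragraph{Relation to prior work.}
The closest results are Theorems~3.1--3.3 of \citet{Han26}. We use their
function class and oracle, and strengthen all three. That paper asks whether
localization extends to variable negative curvature and whether its lower
bounds extend to randomized methods. We answer the first question
affirmatively, and the second for the \(h\)-convex and the bounded-curvature
\(g\)-convex classes. Horoball localization to radius \(O(1/\kappa)\) and
acceleration with Busemann functions are due to \citet{CK25}. Our epoch adds
to the Busemann framework of \citet{Han26} two Euclidean devices for avoiding
a parameter search: the predetermined weights of \citet{KG22} and the damped
momentum of \citet{CHJJS22}. Appendix~\ref{app:related} gives the sources of
the remaining ingredients.

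\section{Problem formulation and oracle model}
\label{sec:problem}

This section fixes the model and records the standard facts used in the
proofs.

\subsection{Hadamard geometry and covariant tensors}

Let \(\Man\) be a Hadamard manifold of finite dimension at least two, with
metric \(g\), distance \(d\), and \(\Sec\le-\kappa^2\) for a known
\(\kappa\ge0\). No lower curvature bound is assumed. We write
\(\gamma_{x,y}(t)=\Exp_x(t\Log_xy)\), and \(\PT_{x\to y}\) for parallel
transport along this geodesic. The space of constant curvature \(-\kappa^2\)
is \(\Hyp^n_\kappa\). We use the following comparison facts \citep{Pet16}.
The function \(d(\cdot,z)\) is geodesically convex,
\(\nabla^2\frac12d(\cdot,z)^2\succeq g\), and
\begin{equation}
\label{eq:cosine}
 d(x,y)^2\ge d(z,x)^2+d(z,y)^2-2\inner{\Log_zx}{\Log_zy}.
\end{equation}
If \(\Sec\le-1\), then
\begin{equation}
\label{eq:cosh}
 \nabla^2\cosh d(\cdot,z)\succeq\cosh d(\cdot,z)\,g.
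\end{equation}

Tensors carry the operator norm. For \(f\in C^p\), we call \(\nabla^pf\)
\(L_p\)-Lipschitz on a ball if
\(\norm{\nabla^pf(y)-\PT_{x\to y}\nabla^pf(x)}\le L_pd(x,y)\) there. The bound
\(\norm{\nabla^{p+1}f}\le L_p\) is sufficient. Along a unit-speed geodesic
\(\gamma\) in the ball, the curve
\(V(t)=\PT_{\gamma(t)\to\gamma(0)}\grad f(\gamma(t))\) then has an
\(L_p\)-Lipschitz derivative of order \(p-1\). Put
\(\mathcal G_y(s)=\sum_{j=0}^{p-1}(\nabla^j\grad f)_y[s^{\otimes j}]/j!\).
Taylor's formula and the integral form of a finite difference give
\begin{align}
 \norm{\PT_{z\to y}\grad f(z)-\mathcal G_y(\Log_yz)}&\le L_p\,d(y,z)^p,
 \label{eq:taylor}\\
 \Bigl\lVert\sum_{k=0}^p(-1)^k\binom pkV(kt)\Bigr\rVert&\le L_p\,t^p.
 \label{eq:difference}
\end{align}

The Busemann function of a unit-speed ray \(\gamma\) is
\(b_\gamma(x)=\lim_{t\to\infty}(d(x,\gamma(t))-t)\), a nonincreasing limit. It
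is geodesically convex and \(C^1\), with \(b_\gamma(\gamma(0))=0\) and
\(\grad b_\gamma(\gamma(0))=-\gamma'(0)\). Its gradient has unit norm, and
its gradient curves are geodesics \citep[Section~2.3]{CK25}.

\subsection{Horospherical convexity}

\begin{definition}[Strong horospherical convexity {\citep{CK25}}]
Let \(\mu>0\). A differentiable function \(f\) is \(\mu\)-strongly
\(h\)-convex on a set \(A\) if, for all \(x,y\in A\) and \(v=\grad f(y)\),
\begin{equation}
\label{eq:h}
 f(x)\ge f(y)-\frac{\norm v^2}{2\mu}
 +\frac\mu2\,d\bigl(\Exp_y(-v/\mu),x\bigr)^2.
\end{equation}
\end{definition}

For \(v\ne0\), let \(b_y\) be the Busemann function of the ray from \(y\) in
direction \(-v\). Put \(\Delta=d(\Exp_y(-v/\mu),x)-\norm v/\mu\ge b_y(x)\).
The right side of \eqref{eq:h} equals \(f(y)+\norm v\Delta+\mu\Delta^2/2\).
Hence
\begin{equation}
\label{eq:minorant}
 f(x)\ge f(y)+\norm v\,b_y(x),
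 \qquad\text{where}\qquad
 \norm v\,b_y(x)\ge\inner v{\Log_yx}.
\end{equation}
The second inequality is convexity of \(b_y\). The first, with
\(\norm v\,b_y=0\) when \(v=0\), is the definition of \(h\)-convexity for
\(\mu=0\). If \(\grad f(x^\star)=0\) and \(f^\star=f(x^\star)\), then
\eqref{eq:h} and \eqref{eq:minorant} give
\begin{equation}
\label{eq:growth}
 \frac\mu2d(x,x^\star)^2\le f(x)-f^\star\le\norm{\grad f(x)}\,d(x,x^\star).
\end{equation}

\subsection{The two optimization classes}

Fix an initial point \(x_0\), parameters \(L_p,R>0\), and an inflation factor
\(\beta>1\). Both classes are taken from \citet{Han26}.

\paragraph{The \(h\)-convex class.}
A function lies in \(\Fh(\Man;\mu,L_p,R)\) if it has a minimizer \(x^\star\)
with \(d(x_0,x^\star)\le R\) and, on the working ball
\(\overline B(x^\star,\beta R)\), it is \(\mu\)-strongly \(h\)-convex with
\(L_p\)-Lipschitz \(\nabla^pf\). Queries must stay in the working ball. We
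assume \(\mu>0\) unless stated otherwise.

\paragraph{The \(g\)-convex class.}
A function lies in \(\Fg(\Man;\mu,L_p,R)\) if \(\nabla^2f\succeq\mu g\) on
\(X=\overline B(x_0,2R)\), its minimizer over \(X\) is within distance \(R\)
of \(x_0\), and \(\nabla^pf\) is \(L_p\)-Lipschitz on
\(\overline B(x_0,10R)\). Queries lie in the larger ball and outputs lie in
\(X\).

\subsection{Oracle and complexity conventions}

A query at \(x\) returns \((f(x),\grad f(x),\ldots,\nabla^pf(x))\). The
manifold and the class parameters are public, and only queries are charged.
An \(\eps\)-solution is a point with \(f(\widehat x)-f^\star\le\eps\). A
randomized method chooses its queries and its output as measurable functions
of a random seed and the earlier replies. It must return an \(\eps\)-solution
with probability at least \(1/2\) on each instance. Our methods stop as soon
as they meet a zero gradient, since such a point is a minimizer.

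For \(p\ge2\), put \(Q_p(r)=L_pr^{p-1}/\mu\) and
\begin{equation}
\label{eq:parameters}
 Q_p=Q_p(R),\quad K_p=Q_p(1/\kappa),\quad
 \ell=\Bigl(\frac\mu{L_p}\Bigr)^{1/(p-1)},\quad
 R_\kappa=\min\Bigl\{R,\frac1{\kappa K_p^{1/(4p)}}\Bigr\}.
\end{equation}
For \(\kappa=0\), set \(K_p=\infty\) and \(R_\kappa=R\). Substitution gives
\begin{equation}
\label{eq:N}
 \Np\coloneqq\min\bigl\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\bigr\}
 =Q_p(R_\kappa)^{2/(3p+1)}.
\end{equation}
Multiplying the metric by \(\kappa^2>0\) replaces \((\mu,L_p,R,\kappa)\) by
\((\mu/\kappa^2,L_p/\kappa^{p+1},\kappa R,1)\). It preserves function values,
\(Q_p\), \(K_p\), \(\kappa R\), \(\mu\ell^2\), and \(\mu R_\kappa^2\). We may
therefore take \(\kappa=1\) in the geometric arguments.

\paragraph{Notation.}
Throughout, \(m=(3p+1)/2\). Generic constants may change between lines. They
depend at most on \(p\) and \(\beta\), or on a displayed derivative order, and
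never on the dimension.

\section{Main results}
\label{sec:results}

Table~\ref{tab:results} compares the new bounds with the previous ones.

\begin{table}[ht]
\centering
\caption{Dependence on conditioning and curvature. Additive constants and the
doubly logarithmic accuracy term are omitted.}
\label{tab:results}
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Class & Geometry & Guarantee & Reference\\
\midrule
\multicolumn{4}{@{}l}{\textbf{\textit{\citet{Han26}}}}\\
\(h\)-convex & Hadamard & \(\widetilde O(Q_p^{2/(3p+1)})\) & Thm.~3.1 there\\
\(h\)-convex & \(\Hyp^n_\kappa\) &
\(\widetilde O(\min\{Q_p,K_p\}^{2/(3p+1)})+O(\log(1+\kappa R))\) &
Thm.~3.2 there\\
\(h\)-convex & \(\Hyp^n_\kappa\), \(\kappa R=O(1/Q_p)\) &
\(\Omega(Q_p^{2/(3p+1)})\), deterministic & Thm.~3.3 there\\
\(g\)-convex & \(\R^n\times\Hyp^2_\kappa\), \(\kappa R=O(1)\) &
\(\Omega(Q_p^{2/(3p+1)})\), deterministic & Thm.~3.5 there\\
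\midrule
\multicolumn{4}{@{}l}{\textbf{\textit{This work}}}\\
\(h\)-convex & \(\Sec\le-\kappa^2\le0\) &
\(O(\min\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\})\) & Theorem~\ref{thm:upper}\\
\(h\)-convex & \(\Hyp^n_\kappa\), \(1+\kappa R\le cK_p\) &
\(\Omega(\min\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\})\), randomized &
Theorem~\ref{thm:lower}\\
\(g\)-convex & \(\Hyp^n_\kappa\), \(\kappa R\le1\) &
\(\Omega(Q_p^{2/(3p+1)})\), randomized & Theorem~\ref{thm:g}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Horospherically convex optimization}

\begin{theorem}[\(h\)-convex upper bound]
\label{thm:upper}
Fix \(p\ge2\) and \(\beta>1\), and let \(\Sec\le-\kappa^2\) on \(\Man\), with
\(\kappa\ge0\). There is a deterministic \(p\)-th-order method that finds an
\(\eps\)-solution of every \(f\in\Fh(\Man;\mu,L_p,R)\) with
\[
 O_{p,\beta}\Bigl(1+\min\bigl\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\bigr\}
 +\log\log\bigl(e^e+\mu\min\{R,\ell\}^2/\eps\bigr)\Bigr)
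\]
queries, all in the working ball.
\end{theorem}

For \(\kappa=0\), this removes the logarithmic factors from the general bound
of \citet{Han26} and permits any inflation \(\beta>1\). For \(\kappa>0\), the
query count stays bounded as \(R\) grows with the other parameters fixed. The
term \(K_p^{1/(2p)}\) attains the minimum exactly when
\(\kappa R\ge Q_p^{-1/(3p+1)}\). Thus curvature starts to help at radii far
below \(1/\kappa\).

\begin{theorem}[Matching \(h\)-convex lower bound]
\label{thm:lower}
Fix \(p\ge2\) and \(\beta>1\). There are \(c,C>0\), depending only on \(p\)
and \(\beta\), with the following property. Let \(\kappa>0\) and suppose that
\[
 Q_p\ge C,\qquad K_p\ge C(1+\kappa R),\qquad 0<\eps\le c\mu R_\kappa^2.
\]
Then, for all sufficiently large \(n\), every randomized \(p\)-th-order method
for \(\Fh(\Hyp^n_\kappa;\mu,L_p,R)\) needs at least
\[
 c\Bigl(\min\bigl\{Q_p^{2/(3p+1)},K_p^{1/(2p)}\bigr\}
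 +\log\log\bigl(e^e+\mu\ell^2/\eps\bigr)\Bigr)
\]
queries to find an \(\eps\)-solution. The hard functions are
\(\mu\)-strongly \(h\)-convex on all of \(\Hyp^n_\kappa\), and the bound
remains valid if queries are allowed anywhere.
\end{theorem}

Since \(Q_p\ge1\) means \(\ell\le R\), the two theorems agree up to constants.
The assumptions on \(Q_p\) and \(K_p\) exclude little. If either parameter is
bounded, then \(\Np=O(1)\). If \(\kappa R\) exceeds a fixed multiple of
\(1+K_p\), the class is empty (Lemma~\ref{lem:radius}). For deterministic
methods, a dimension proportional to the stated bound suffices.

The exponent also changes without strong convexity, and here first-order
methods are included.

\begin{theorem}[Optimal error for \(\mu=0\)]
\label{thm:weak}
Fix \(p\ge1\), \(\beta>1\), and \(\kappa>0\). For an integer
\(N\ge(\kappa R)^{1/(2p)}\), put
\[
 E_N=L_p\min\Bigl\{\frac{R^{p+1}}{N^{(3p+1)/2}},\;
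 \frac1{\kappa^{p+1}N^{2p+1}}\Bigr\}.
\]
If \(\Sec\le-\kappa^2\), a deterministic method attains error \(O_p(E_N)\) on
\(\Fh(\Man;0,L_p,R)\) with \(O_{p,\beta}(N)\) queries. On \(\Hyp^n_\kappa\)
with \(n\) sufficiently large, every randomized method with at most \(N\)
queries has an instance in this class on which its error is
\(\Omega_{p,\beta}(E_N)\) with probability at least \(3/4\).
\end{theorem}

\subsection{Geodesically convex optimization}

\begin{theorem}[Bounded-curvature \(g\)-convex lower bound]
\label{thm:g}
Fix \(p\ge2\). There are \(c,C>0\), depending only on \(p\), such that the
following holds if \(0<\kappa R\le1\), \(Q_p\ge C\), and
\(\eps\le c\mu R^2\). For all sufficiently large \(n\), every randomized
\(p\)-th-order method for \(\Fg(\Hyp^n_\kappa;\mu,L_p,R)\) needs at least
\(cQ_p^{2/(3p+1)}\) queries to find an \(\eps\)-solution.
\end{theorem}

Take \(\kappa R=1\) and \(\eps=c\mu R^2Q_p^{-1/(2p)}\). The \(h\)-convex
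complexity is then \(\Theta_{p,\beta}(Q_p^{1/(2p)})\), while the \(g\)-convex
complexity is \(\Omega_p(Q_p^{2/(3p+1)})\). The separation in \citet{Han26}
requires \(\kappa R\to\infty\).

\section{Horospherically convex upper bound}
\label{sec:upper}

The proof has three ingredients: an accelerated epoch without parameter
search, localization below the curvature scale, and a bound on \(\kappa R\) in
terms of \(K_p\). Sections~\ref{sec:epoch} and~\ref{sec:localization} use only
\eqref{eq:minorant} and smoothness, so they apply to \(p\ge1\) and
\(\mu\ge0\).

\subsection{An accelerated epoch without parameter search}
\label{sec:epoch}

\begin{lemma}[Capped tensor step]
\label{lem:step}
Suppose that \(\overline B(y,\rho)\) lies in the working ball, where
\(\rho>0\). Two queries produce a point \(z\), with \(t=d(y,z)\le\rho\), and
its gradient \(v=\grad f(z)\), such that either \(v=0\) or
\[
 b_z(y)\ge t/2>0,
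 \qquad\text{and}\qquad
 t<\rho\ \Longrightarrow\ \norm v\le3L_pt^p.
\]
\end{lemma}

\begin{proof}
Query at \(y\) and put \(W(s)=\mathcal G_y(s)+2L_p\norm s^{p-1}s\). Let
\(\Pi\) be the projection onto the closed ball of radius \(\rho\) in
\(T_y\Man\). By Brouwer's theorem, \(s\mapsto\Pi(s-W(s))\) has a fixed point
\(s\), which we select by a fixed rule. Then \(W(s)=-\nu's\) for some
\(\nu'\ge0\), with \(\nu'=0\) if \(\norm s<\rho\). Query at \(z=\Exp_ys\). If
\(t=\norm s=0\), then \(v=W(0)=0\).

Suppose that \(t>0\). Put \(\nu=2L_pt^{p-1}+\nu'\) and \(w=\nu\Log_zy\). Since
\(\mathcal G_y(s)=-\nu s\) and \(\PT_{y\to z}s=-\Log_zy\), inequality
\eqref{eq:taylor} gives \(\norm{v-w}\le L_pt^p\le\norm w/2\). Squaring yields
\(2\inner vw\ge\norm v^2+\frac34\norm w^2\ge\norm v\norm w\). By
\eqref{eq:minorant}, \(b_z(y)\ge\inner{v/\norm v}{\Log_zy}\ge t/2\). If
\(t<\rho\), then \(\norm w=2L_pt^p\), so \(\norm v\le3L_pt^p\).
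\end{proof}

Fix a distance bound \(D\in(0,R]\) and put \(\eta=\min\{1,\beta-1\}\). The
schedule is given by \(A_0=0\) and, for \(j\ge1\),
\begin{equation}
\label{eq:schedule}
 A_j=\frac{j^m}{6m^2L_pD^{p-1}},\qquad a_j=A_j-A_{j-1},\qquad
 \alpha_j=\frac{a_j}{A_j},\qquad \rho_j=\frac{\eta D}{j^{3/2}}.
\end{equation}
We have \(\alpha_j=1-(1-1/j)^m\in[1/j,m/j]\). Since \(m-2=3(p-1)/2\), it
follows that
\begin{equation}
\label{eq:schedule-facts}
 6\alpha_ja_jL_p\rho_j^{p-1}\le1,
 \qquad
 \rho_j\le\eta\alpha_jD.
\end{equation}

\begin{algorithm}[H]
\caption{Search-free \(p\)-th-order epoch for \(h\)-convex optimization}
\label{alg:epoch}
\begin{algorithmic}
\Require Center \(z_0\), distance bound \(D\), integer \(N\ge1\)
\State \(x\gets z_0\), \(\omega\gets z_0\), \(j\gets1\)
\While{\(j\le N\)}
 \State \(y\gets\gamma_{x,\omega}(\alpha_j)\)
 \State Obtain \(z,t,v\) from Lemma~\ref{lem:step} with \(\rho=\rho_j\). If
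 \(v=0\), \textbf{return} \(z\)
 \State \(s\gets\min\{a_j\norm v,\;t/(2\alpha_j)\}\)
 \State \(\omega\gets\Exp_\omega(-s\grad b_z(\omega))\)
 \State If \(f(z)<f(x)\), set \(x\gets z\)
 \State If \(s=a_j\norm v\), set \(j\gets j+1\)
\EndWhile
\State \textbf{return} \(x\)
\end{algorithmic}
\end{algorithm}

We call an iteration \emph{full} if it increases \(j\), and \emph{damped}
otherwise.

\begin{proposition}[One epoch]
\label{prop:epoch}
If \(d(z_0,x^\star)\le D\le R\), then Algorithm~\ref{alg:epoch} makes at most
\(2(1+4m^2/\eta^2)N\) queries, all in \(\overline B(x^\star,(1+\eta)D)\). Its
output satisfies
\[
 f(x)-f^\star\le\frac{3m^2L_pD^{p+1}}{N^m}.
\]
\end{proposition}

\begin{proof}
Write \(e=f-f^\star\) and
\(\Psi=A_{j-1}e(x)+\frac12d(\omega,x^\star)^2\). We show by induction that
\begin{equation}
\label{eq:invariant}
 \Psi\le D^2/2,\qquad d(x,x^\star)\le(1+\eta)D.
\end{equation}
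Both hold initially. If they hold before an iteration, then
\(d(\omega,x^\star)\le D\). Convexity of the distance and
\eqref{eq:schedule-facts} give
\[
 d(y,x^\star)+\rho_j
 \le(1-\alpha_j)(1+\eta)D+\alpha_jD+\eta\alpha_jD=(1+\eta)D.
\]
Thus Lemma~\ref{lem:step} applies, both queries lie in the stated ball, and
the second invariant is preserved.

Assume \(v\ne0\), put \(b=b_z\), and mark updated quantities with a plus sign.
The minorant \eqref{eq:minorant} gives \(e(z)\le e(x)-\norm v\,b(x)\) and
\(e(z)\le-\norm v\,b(x^\star)\). Convexity of \(b\) gives
\(A_{j-1}b(x)+a_jb(\omega)\ge A_jb(y)\ge A_jt/2\). Adding the first two
inequalities with weights \(A_{j-1}\) and \(a_j\), and using the third, we get
\[
 A_je(z)\le A_{j-1}e(x)
 +a_j\norm v\Bigl(b(\omega)-b(x^\star)-\frac t{2\alpha_j}\Bigr).
\]
Multiply by \(\theta=s/(a_j\norm v)\in(0,1]\) and add
\((1-\theta)A_{j-1}e(x)\). Since \(e(x^+)=\min\{e(x),e(z)\}\) and
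\(t/(2\alpha_j)\ge s\),
\begin{equation}
\label{eq:value-step}
 (A_{j-1}+\theta a_j)\,e(x^+)
 \le A_{j-1}e(x)+s\bigl(b(\omega)-b(x^\star)\bigr)-s^2.
\end{equation}
The point \(\omega\) moves along a gradient curve of \(b\). Hence
\(b(\omega^+)=b(\omega)-s\) and
\(\Log_{\omega^+}\omega=s\grad b(\omega^+)\). By \eqref{eq:cosine} at
\(\omega^+\) and convexity of \(b\),
\[
 d(\omega,x^\star)^2\ge s^2+d(\omega^+,x^\star)^2
 -2s\bigl(b(x^\star)-b(\omega)+s\bigr).
\]
Combining this with \eqref{eq:value-step} yields
\[
 (A_{j-1}+\theta a_j)\,e(x^+)+\tfrac12d(\omega^+,x^\star)^2
 \le\Psi-s^2/2.
\]
The left side equals \(\Psi^+\) in a full iteration and is at least \(\Psi^+\)
in a damped one. So \(\Psi^+\le\Psi-s^2/2\), which proves
\eqref{eq:invariant}.

It remains to count damped iterations. If \(t<\rho_j\), then
Lemma~\ref{lem:step} and \eqref{eq:schedule-facts} give
\(a_j\norm v\le3a_jL_p\rho_j^{p-1}t\le t/(2\alpha_j)\), so the iteration is
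full. A damped iteration therefore has \(s=\rho_j/(2\alpha_j)\), and it lowers
\(\Psi\) by at least \(\eta^2D^2/(8m^2N)\). Since \(0\le\Psi\le D^2/2\), there
are at most \(4m^2N/\eta^2\) of them. After \(N\) full iterations,
\(A_Ne(x)\le D^2/2\), which is the error bound.
\end{proof}

\subsection{Localization below the curvature scale}
\label{sec:localization}

\begin{lemma}[Horoball comparison]
\label{lem:horoball}
Suppose that \(\Sec\le-1\). Let \(\gamma\) be a unit-speed ray from \(y\), let
\(b_\gamma(x)\le0\), and put \(r=d(x,y)\). Then
\begin{equation}
\label{eq:horoball}
 \cosh d(\gamma(t),x)\le\tfrac12e^t+\bigl(\cosh r-\tfrac12\bigr)e^{-t}
 \qquad(t\ge0).
\end{equation}
If \(r>0\), the angle \(\vartheta\) between \(\gamma'(0)\) and \(\Log_yx\)
satisfies \(\sin\vartheta\le2e^{-r/2}\).
\end{lemma}

\begin{proof}
By \eqref{eq:cosh}, \(\varphi(t)=\cosh d(\gamma(t),x)\) satisfies
\(\varphi''\ge\varphi\). Regard \(H=e^{-t}\varphi(t)\) as a function of
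\(\xi=e^{-2t}\in(0,1]\). Then
\(H''(\xi)=\frac14\xi^{-3/2}(\varphi''-\varphi)\ge0\). Moreover,
\(H(1)=\cosh r\) and \(H(0+)=\frac12e^{b_\gamma(x)}\le\frac12\). Convexity
gives \(H(\xi)\le(1-\xi)/2+\xi\cosh r\), which is \eqref{eq:horoball}.

Equality holds in \eqref{eq:horoball} at \(t=0\). Comparing derivatives there
gives \(-\sinh r\cos\vartheta\le1-\cosh r\), that is,
\(\cos\vartheta\ge\tanh(r/2)\). Hence
\(\sin\vartheta\le1/\cosh(r/2)\le2e^{-r/2}\).
\end{proof}

\begin{proposition}[Localization]
\label{prop:localization}
Suppose that \(\Sec\le-\kappa^2<0\). For every integer \(N\ge1\), at most
\(N+\lceil\log_2(1+\kappa R)\rceil\) gradient queries in
\(\overline B(x^\star,R)\) produce either a minimizer or a point \(z\) with
\[
 d(z,x^\star)\le\min\Bigl\{R,\frac4{\kappa\sqrt N}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Take \(\kappa=1\). Start from \(z_0=x_0\) and \(c_0=\cosh R\), and set
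\[
 c_{k+1}=\sqrt{2c_k-1},\qquad
 z_{k+1}=\Exp_{z_k}\Bigl(-\log(c_{k+1})
 \frac{\grad f(z_k)}{\norm{\grad f(z_k)}}\Bigr).
\]
Note that \(1<c_{k+1}\le c_k\). Suppose that \(\cosh d(z_k,x^\star)\le c_k\).
By \eqref{eq:minorant}, \(b_{z_k}(x^\star)\le0\). Applying
\eqref{eq:horoball} with \(e^t=c_{k+1}\) gives
\[
 \cosh d(z_{k+1},x^\star)\le\frac{c_{k+1}}2+\frac{2c_k-1}{2c_{k+1}}=c_{k+1}.
\]
Thus \(\cosh d(z_k,x^\star)\le c_k\le\cosh R\) for all \(k\).

Since \(c_{k+1}/2\le(c_k/2)^{1/2}\), we have \(c_k\le2\exp(2^{-k}R)\). This is
less than \(6\) for \(k\ge k_0=\lceil\log_2(1+R)\rceil\). For such \(k\), the
identity \(c_k-1=(c_{k+1}^2-1)/2\) gives
\[
 \frac1{c_{k+1}-1}-\frac1{c_k-1}=\frac1{c_{k+1}+1}\ge\frac17.
\]
Therefore \(\frac12d(z_{k_0+N},x^\star)^2\le c_{k_0+N}-1\le7/N\).
\end{proof}

\subsection{Smoothness limits the radius}

The next lemma lets us absorb the term \(\log(1+\kappa R)\). It needs no bound
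on the derivatives of the curvature tensor.

\begin{lemma}[Radius bound]
\label{lem:radius}
Let \(p\ge2\), \(\mu>0\), and \(\Sec\le-\kappa^2<0\). If
\(\Fh(\Man;\mu,L_p,R)\) is nonempty, then \(\kappa R\le C_p(1+K_p)\).
\end{lemma}

\begin{proof}
Take \(\kappa=1\), let \(f\) belong to the class, and put
\(t_p=(4p+4)\log2\). We may assume \(R\ge2p^2t_p\). Let \(\Gamma\) and
\(\Gamma'\) be the maxima of \(\norm{\grad f}\) on
\(\overline B(x^\star,R)\) and on \(\overline B(x^\star,R-pt_p)\).

Let \(y\) lie in the smaller ball. Since \(\dim\Man\ge2\), there is a
unit-speed geodesic \(\gamma\) from \(y\) with \(\gamma'(0)\perp\grad f(y)\).
Let \(z=\gamma(kt_p)\) with \(1\le k\le p\). By \eqref{eq:minorant} at \(y\),
\(f(z)\ge f(y)\). By \eqref{eq:minorant} at \(z\), either \(\grad f(z)=0\) or
\(b_z(y)\le0\). Lemma~\ref{lem:horoball} then bounds the component of
\(\grad f(z)\) normal to \(\gamma\) by \(2e^{-t_p/2}\Gamma=2^{-2p-1}\Gamma\).
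Project \eqref{eq:difference} onto the orthogonal complement of
\(\gamma'(0)\), which contains \(V(0)=\grad f(y)\). Maximizing over \(y\), we
obtain
\[
 \Gamma'\le L_pt_p^p+2^{-p-1}\Gamma.
\]

Now let \(R-pt_p<d(z,x^\star)\le R\), and let \(\gamma\) run from \(z\) toward
\(x^\star\). Since \(d(z,x^\star)\ge p^2t_p\), the points \(\gamma(kpt_p)\)
with \(1\le k\le p\) lie in the smaller ball. Inequality
\eqref{eq:difference} with step \(pt_p\) gives
\[
 \Gamma\le L_p(pt_p)^p+2^p\Gamma'.
\]
Together the two bounds imply \(\Gamma\le2(p^p+2^p)t_p^pL_p\). By
\eqref{eq:growth}, \(\Gamma\ge\mu R/2\). Hence \(R\le C_pL_p/\mu=C_pK_p\).
\end{proof}

\subsection{Restart and proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If \(\Np=Q_p^{1/m}\), start from \(x_0\) with \(D=R\). Otherwise apply
Proposition~\ref{prop:localization} with \(N=\lceil K_p^{1/(2p)}\rceil\), and
start from its output with \(D=\min\{R,4/(\kappa\sqrt N)\}\). By
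Lemma~\ref{lem:radius}, this costs \(N+O_p(1+\log(1+K_p))=O_p(1+\Np)\)
queries. In both cases \(D\le\min\{R,4R_\kappa\}\), so
\(Q_p(D)^{1/m}=O_p(\Np)\) by \eqref{eq:N}.

While \(24m^2Q_p(D)>1\), run an epoch with
\(N=\lceil(24m^2Q_p(D))^{1/m}\rceil\). Proposition~\ref{prop:epoch} gives
error at most \(\mu D^2/8\). By \eqref{eq:growth}, we may restart from the
output with distance bound \(D/2\). Each of these epochs costs
\(O_{p,\beta}(Q_p(D)^{1/m})\) queries. The costs decrease geometrically and
sum to \(O_{p,\beta}(\Np)\).

At the end of this phase, \(q=6m^2Q_p(D)\le1/4\) and \(D\le\min\{R,\ell\}\).
Continue with epochs that have \(N=1\), each of cost \(O_{p,\beta}(1)\). Such
an epoch has error at most \(\frac12\mu qD^2\). By \eqref{eq:growth}, we may
replace \(D\) by \(D\sqrt q\), and hence \(q\) by
\(q^{(p+1)/2}\le q^{3/2}\). After \(i+1\) of these epochs, the error is at most
\(\mu\min\{R,\ell\}^2\,4^{-(3/2)^i}\). This gives the accuracy term.
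\end{proof}

\section{Horospherically convex lower bound}
\label{sec:lower}

This section proves Theorems~\ref{thm:lower} and~\ref{thm:weak}. We work on
\(\Hyp^n\) with curvature \(-1\) and write \(\varrho(x)=d(x,x_0)\). The hard
functions are perturbations of \(\varrho^2/2\). Since \(h\)-convexity is not a
local property and is not preserved by sums
\citep[Appendices~B.3 and~B.9]{CK25}, we first need a way to certify it.

\subsection{Perturbations of the squared distance}

The following criterion places no upper bound on the Hessian of the
perturbation.

\begin{lemma}[Global \(h\)-convexity criterion]
\label{lem:criterion}
Let \(\phi\in C^2(\Hyp^n)\) be nonnegative and vanish where
\(\varrho\ge1/8\). Suppose that \(\norm{\grad\phi}\le1/8\) and
\(\nabla^2\phi\succeq-g/4\). Then \(F=\varrho^2/2+\phi\) is
\(\frac12\)-strongly \(h\)-convex on \(\Hyp^n\).
\end{lemma}

\begin{proof}
Fix \(x,y\), and put \(v=\grad F(y)\) and \(z=\Exp_y(-2v)\). We must show
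\begin{equation}
\label{eq:goal}
 F(x)\ge F(y)-\norm v^2+\tfrac14d(z,x)^2.
\end{equation}
Suppose first that \(\varrho(y)<1/8\), so that \(\norm v\le1/4\). In curvature
at least \(-1\), a geodesic triangle with sides \(a,b,c\) and angle \(A\)
opposite \(a\) satisfies \(a^2\le(c\coth c)b^2+c^2-2bc\cos A\)
\citep[Lemma~5]{ZS16}. Take \(c=d(y,z)=2\norm v\), for which
\(c\coth c\le1+c\le3/2\). Then
\[
 d(z,x)^2\le\tfrac32d(x,y)^2+4\norm v^2+4\inner v{\Log_yx}.
\]
The right side of \eqref{eq:goal} is thus at most
\(F(y)+\inner v{\Log_yx}+\frac38d(x,y)^2\). This is at most \(F(x)\) because
\(\nabla^2F\succeq\frac34g\).

Suppose now that \(s=\varrho(y)\ge1/8\). Then \(\phi\) and its gradient vanish
at \(y\). Hence \(F(y)=s^2/2\), \(v=-\Log_yx_0\), and \(d(z,x_0)=s\). The
right side of \eqref{eq:goal} is at most
\[
 -\frac{s^2}2+\frac{(s+\varrho(x))^2}4
 =\frac{\varrho(x)^2}2-\frac{(s-\varrho(x))^2}4\le F(x),
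\]
where the last step uses \(\phi\ge0\).
\end{proof}

We use the hyperboloid model with \(x_0=(1,0)\). A point is written
\(x=(\cosh\varrho,u)\), where \(u=u(x)\in\R^n\) is a global coordinate with
\(\norm u=\sinh\varrho\). The differential of \(u\) has norm at most
\(\cosh\varrho\). Every ambient coordinate function \(l\) satisfies
\(\nabla^2l=lg\). Consequently, all covariant derivatives of \(u\) and of
\(\cosh\varrho\) have norm at most \(\cosh\varrho\). The chain rule expresses
\(\nabla^k(\Phi\circ u)\) as a sum over the partitions of its \(k\) slots. For
smooth \(\Phi:\R^n\to\R\), it gives
\begin{align}
 \nabla^2(\Phi\circ u)&=D^2\Phi[du,du]+D\Phi[u]\,g,
 \label{eq:hessian}\\
 \norm{\nabla^k(\Phi\circ u)}&\le
 C_k\sum_{j=1}^k(\cosh\varrho)^j\norm{D^j\Phi(u)}.
 \label{eq:chain-rule}
\end{align}
Next, \(\varrho^2/2=\psi(\cosh\varrho)\) with \(\psi=\frac12\arcosh^2\). This
function extends analytically across \(1\), and
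\(\psi'(t)=\arcosh(t)/\sqrt{t^2-1}\). Hence
\(|\psi^{(j)}(t)|\le C_j(1+\arcosh t)t^{-j}\) for \(j\ge1\) and \(t\ge1\). The
same chain rule yields
\begin{equation}
\label{eq:radial}
 \norm{\nabla^k(\varrho^2/2)}\le C_k(1+\varrho)\qquad(k\ge1).
\end{equation}

\subsection{Hiding a Euclidean chain in hyperbolic space}

\begin{definition}[Chain]
A \((G,\Lambda,\tau)\)-chain of length \(T\) is a smooth convex function
\(h:\R^T\to\R\) with \(h(0)=0\), \(\norm{Dh}\le G\), and
\(\norm{D^jh}\le\Lambda\) for \(1\le j\le p+1\), such that for each
\(1\le t\le T\),
\begin{equation}
\label{eq:chain}
 h(w)=h(w_1,\ldots,w_t,0,\ldots,0)
 \qquad\text{whenever }|w_i|<\tau\text{ for all }i\ge t.
\end{equation}
\end{definition}

Fix a smooth \(\chi:\R\to[0,1]\) equal to one on \((-\infty,1/4]\) and to zero
on \([1,\infty)\). Given a chain, a cutoff radius \(M\), and a matrix
\(U=[e_1,\ldots,e_T]\in\R^{n\times T}\) with orthonormal columns, define
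\begin{equation}
\label{eq:hard}
 F_U=\frac{\varrho^2}2+\Phi\circ u,\qquad
 \Phi(u)=\chi\bigl(\norm u^2/M^2\bigr)\bigl(G+h(U^\top u)\bigr).
\end{equation}
Note that \(F_U(x_0)=G\).

\begin{lemma}[Admissibility]
\label{lem:admissible}
There are an absolute constant \(G_0\in(0,1/1200]\) and a constant \(C_*\),
depending only on \(p\), such that the following holds for \(M=1/8\) and
\(G\le G_0\). The function \(F_U\) is \(\frac12\)-strongly \(h\)-convex on
\(\Hyp^n\), and
\[
 \norm{\nabla^{p+1}F_U}\le C_*(1+\varrho+\Lambda),
 \qquad
 F_U(x)-F_U^\star\ge G_0\quad\text{if }\norm{u(x)}\ge1/16.
\]
\end{lemma}

\begin{proof}
For \(\norm u\le1/8\) we have \(0\le G+h(U^\top u)\le2G\). Leibniz' rule and
convexity of \(h\) give \(\Phi\ge0\), \(\norm{D\Phi}\le CG\), and
\(D^2\Phi\succeq-CG\,I\), with \(C\) absolute. Since
\(\sinh\varrho\ge\varrho\), the function \(\phi=\Phi\circ u\) vanishes where
\(\varrho\ge1/8\). By \eqref{eq:hessian} and \eqref{eq:chain-rule}, it
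satisfies the hypotheses of Lemma~\ref{lem:criterion} once \(G_0\) is small.

Leibniz' rule also gives \(\norm{D^j\Phi}\le C_p(1+\Lambda)\) for
\(1\le j\le p+1\). The derivative bound follows from \eqref{eq:chain-rule} and
\eqref{eq:radial}. Finally, \(\norm u\ge1/16\) implies \(\varrho>1/17\). There
\(F_U\ge1/578\ge2G_0\), whereas \(F_U^\star\le G\le G_0\).
\end{proof}

The next lemma is the random-rotation argument of \citet{WS16} and
\citet{CDHS20}, written for the functions \eqref{eq:hard}.

\begin{lemma}[The last direction stays hidden]
\label{lem:hiding}
Let \(n\ge T+4T^2M^2/\tau^2\). For every randomized method that makes at most
\(T-1\) queries in \(\Hyp^n\), there is \(U\) such that, with probability at
least \(3/4\), its output on \(F_U\) lies in
\[
 Z_U=\bigl\{x:\norm{u(x)}>M\ \text{ or }\ |\inner{e_T}{u(x)}|<\tau\bigr\}.
\]
For deterministic methods, \(n\ge2T\) suffices.
\end{lemma}

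\begin{proof}
We may assume that the method is defined on all histories and makes exactly
\(T-1\) queries. Fix its seed and draw \(U\) uniformly. Let \(F_{U,t}\) be
given by \eqref{eq:hard} with \(h(w)\) replaced by
\(h(w_1,\ldots,w_t,0,\ldots,0)\). Consider the auxiliary run in which the
\(t\)-th query \(y_t\) is answered using \(F_{U,t}\), and call its output
\(y_T\). Each \(y_t\) is a function of \(e_1,\ldots,e_{t-1}\).

Given these vectors, each \(e_i\) with \(i\ge t\) is uniform on the unit
sphere of their orthogonal complement. So the conditional mean of
\(\inner{e_i}{u(y_t)}^2\) is at most \(\norm{u(y_t)}^2/(n-T)\). Apply Markov's
inequality and a union bound over at most \(T^2\) pairs \((t,i)\). With
probability at least \(3/4\), every \(t\le T\) satisfies
\begin{equation}
\label{eq:event}
 \norm{u(y_t)}>M\qquad\text{or}\qquad
 |\inner{e_i}{u(y_t)}|<\tau\ \text{ for all }i\ge t.
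\end{equation}
Both conditions are open. By the cutoff and \eqref{eq:chain}, either one makes
\(F_U\) and \(F_{U,t}\) agree near \(y_t\). On this event the auxiliary run is
therefore the true run on \(F_U\), and \(y_T\in Z_U\). Averaging over the seed
and applying Fubini's theorem gives a fixed \(U\).

For a deterministic method, choose \(e_t\) orthogonal to
\(e_1,\ldots,e_{t-1}\) and to \(u(y_1),\ldots,u(y_t)\) during the auxiliary
run. This is possible if \(n\ge2T\), and it forces \eqref{eq:event}.
\end{proof}

\subsection{A chain with small gradient}

Lemma~\ref{lem:admissible} requires a chain whose gradient is small
everywhere. We obtain one from a nested, one-sided smooth maximum. Fix a
smooth nondecreasing function \(\zeta\) with \(\zeta(s)=0\) for \(s\le0\) and
\(\zeta(s)=s\) for \(s\ge1\), and put
\(\sigma(s)=\int_0^s(1-e^{-\zeta(t)})\,dt\). Then \(\sigma\) is smooth and
convex, with \(0\le\sigma'<1\) and \(\sigma'(1)>1/2\). Moreover,
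\begin{equation}
\label{eq:sigma}
 \max\{0,s-2\}\le\sigma(s)\le\max\{0,s\},
 \qquad
 |\sigma^{(j)}|\le C_j(1-\sigma')\quad(j\ge2).
\end{equation}
The first bound uses \(\int_0^\infty e^{-\zeta}\le2\). The last holds because
\(1-\sigma'=e^{-\zeta}\) and every derivative of \(\zeta\) is bounded.

\begin{lemma}[Smooth maximum chain]
\label{lem:max}
For \(T\ge1\) and \(0<r\le1\), there is a chain \(h\) of length \(T\) with
\[
 G=5r\sqrt T,\qquad \Lambda=C_pT^mr^{1-p},\qquad \tau=\frac r{10T^{3/2}},
\]
and with the following properties.
\begin{enumerate}
\item[(a)] Some \(w\) with \(\norm w=r\) satisfies \(h(w)\le-5r^2\).
\item[(b)] If \(|w_T|<\tau\), then \(h(w)\ge-3r^2\).
\item[(c)] For all \(w\), \(h(w)\ge-5r\norm w-3r^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Define \(S_T(w)=w_T\) and \(S_i(w)=w_i+\sigma(S_{i+1}(w)-w_i-1)\) for
\(i<T\). By backward induction, each \(S_i\) is smooth and convex, vanishes at
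zero, and has a gradient that is a convex combination of coordinate vectors.
In particular, \(\norm{DS_i}\le1\). By \eqref{eq:sigma},
\(\max\{w_i,S_{i+1}-3\}\le S_i\le\max\{w_i,S_{i+1}\}\). Hence
\begin{equation}
\label{eq:sandwich}
 \max_iw_i-3(T-1)\le S_1(w)\le\max_iw_i.
\end{equation}
If \(|w_i|<1/2\) for all \(i\ge t\), then \(S_i=w_i\) for all \(i\ge t\). Thus
\(S_1\) satisfies \eqref{eq:chain} with tolerance \(1/2\).

We claim that \(\norm{D^jS_i}\le B_j\), where \(B_j\) is independent of \(i\)
and \(T\). Let \(j\ge2\) and assume this for all lower orders. Put
\(Y=S_{i+1}-w_i-1\). The chain rule writes \(D^jS_i\) as
\(\sigma'(Y)D^jS_{i+1}\) plus a number of terms that depends only on \(j\).
Each of these terms is some \(\sigma^{(k)}(Y)\), with \(2\le k\le j\), times a
product of derivatives of \(Y\) of orders between \(1\) and \(j-1\). By
\eqref{eq:sigma} and the induction hypothesis, there is a constant \(B_j\)
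with
\[
 \norm{D^jS_i}\le\sigma'(Y)\norm{D^jS_{i+1}}+\bigl(1-\sigma'(Y)\bigr)B_j.
\]
Since \(D^jS_T=0\), backward induction on \(i\) proves the claim.

Put \(\delta=2\tau\le1\) and \(h(w)=G\delta S_1(w/\delta)\). For
\(1\le j\le p+1\), we have \(\norm{D^jh}\le B_jG\delta^{-p}\), and
\(G\delta^{-p}=5^{p+1}T^mr^{1-p}\). So \(h\) is a chain with the stated
parameters. Since \(G\delta=r^2/T\), inequality \eqref{eq:sandwich} becomes
\[
 G\max_iw_i-3r^2(1-1/T)\le h(w)\le G\max_iw_i.
\]
For (a), take all \(w_i=-r/\sqrt T\). For (b), use \(Gw_T\ge-r^2/(2T)\). For
(c), use \(\max_iw_i\ge-\norm w/\sqrt T\).
\end{proof}

\begin{proposition}[Hard family]
\label{prop:hard}
Let \(0<r\le G_0/(5\sqrt T)\), take the chain of Lemma~\ref{lem:max}, and let
\(M=1/8\). Then Lemma~\ref{lem:admissible} applies to \(F_U\), its minimizer
satisfies \(\varrho(x^\star)\le11r\), and \(F_U-F_U^\star\ge3r^2/2\) on
\(Z_U\).
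\end{proposition}

\begin{proof}
The assumption says that \(G\le G_0\). Where \(\norm u\ge1/16\), the gap is at
least \(G_0\ge3r^2/2\). Where \(\norm u<1/16\), the cutoff equals one and
\(\norm u\le1.01\varrho\). In that region, (c) gives
\begin{equation}
\label{eq:coercive}
 F_U-G\ge\tfrac12\varrho^2-5.05r\varrho-3r^2,
\end{equation}
which is positive for \(\varrho\ge11r\). This locates the minimizer.
Evaluating at \(u=Uw\), with \(w\) from (a), gives
\(F_U^\star\le G+r^2/2-5r^2\). By (b), \(F_U\ge G-3r^2\) at every point of
\(Z_U\) with \(\norm u<1/16\).
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
With \(\kappa=1\), we have \(K_p=L_p/\mu=\ell^{1-p}\) and
\(\ell\le\min\{1,R\}\). Choose \(C\ge4C_*(\beta+1)\). If
\(\varrho(x^\star)\le R\), the working ball lies in
\(\overline B(x_0,(\beta+1)R)\). Lemma~\ref{lem:admissible} therefore shows
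that \(f=2\mu F_U\), with \(M=1/8\), belongs to the class whenever
\begin{equation}
\label{eq:membership}
 G\le G_0,\qquad \varrho(x^\star)\le R,\qquad \Lambda\le K_p/(4C_*).
\end{equation}
We use one chain for each term of the bound.

\emph{The condition term.}
Put \(c_1=G_0/5\), \(r=c_1R_\kappa\), and \(T=\lfloor c_2\Np\rfloor\), where
\(c_2\in(0,1]\) is chosen below. By \eqref{eq:parameters} and \eqref{eq:N},
\(R_\kappa\sqrt{\Np}\le1\). Hence Proposition~\ref{prop:hard} applies, and
\(11r\le R\). Since \(\Np^m=K_pR_\kappa^{p-1}\),
\[
 \Lambda=C_pT^mr^{1-p}\le C_pc_1^{1-p}c_2^mK_p.
\]
Thus \eqref{eq:membership} holds if \(c_2\) is small. Enlarge \(C\) so that
\(T\ge1\). By Lemma~\ref{lem:hiding}, every method with fewer than \(T\)
queries has an instance on which its error is at least \(3\mu r^2\) with
probability at least \(3/4\). For \(\eps\le c_1^2\mu R_\kappa^2\), the
complexity is therefore at least \(T\ge\max\{1,c_2\Np/2\}\).

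\emph{The accuracy term.}
Let \(c_3\in(0,G_0/2]\) be chosen below. Put \(\pi_0=c_3\ell\) and, for
\(i\ge1\), \(\delta_i=\pi_{i-1}/8\) and \(\pi_i=\delta_i^{p+1}/\ell^p\). Then
\(\pi_i\le\delta_i=\pi_{i-1}/8\). For an arbitrary \(T\ge1\), define
\[
 h(w)=-\pi_0w_1+\sum_{i=1}^{T-1}\pi_i\delta_i\,
 \sigma\Bigl(\frac{w_i-w_{i+1}}{\delta_i}-1\Bigr).
\]
This function is convex, with \(h(0)=0\) and \(\norm{Dh}\le2\pi_0\le2c_3\).
For \(2\le j\le p+1\),
\[
 \norm{D^jh}\le C_p\sum_i\pi_i\delta_i^{-p}
 =C_p\ell^{-p}\sum_i\delta_i\le C_pc_3K_p.
\]
Since \(2\delta_T\le\delta_i\) for \(i<T\), the \(i\)-th summand of \(h\)
vanishes when \(|w_i|,|w_{i+1}|<\delta_T\). So \(h\) is a
\((2\pi_0,C_pc_3K_p,\delta_T)\)-chain. By \eqref{eq:growth},
\(\varrho(x^\star)\le4\norm{\grad F_U(x_0)}\le8c_3\ell\le R\). Hence
\eqref{eq:membership} holds if \(c_3\) is small.

We show that the last chain coordinate of the minimizer is at least
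\(4\delta_T\). By Lemma~\ref{lem:admissible}, \(\norm{u(x^\star)}<1/16\). Near
this point, \(F_U=\frac12\arsinh^2\norm u+G+h(U^\top u)\). The Euclidean
gradient of the first term is \(\lambda u\) for some \(\lambda\in(0,1]\). For
\(w=U^\top u(x^\star)\), stationarity gives
\[
 \lambda w_i=P_{i-1}-P_i\qquad(1\le i\le T),
\]
where \(P_0=\pi_0\), \(P_T=0\), and
\(P_i=\pi_i\sigma'((w_i-w_{i+1})/\delta_i-1)\in[0,\pi_i]\) for \(0<i<T\). If
\(i<T\) and \(P_{i-1}\ge\pi_{i-1}/2\), then
\[
 \lambda(w_i-w_{i+1})=P_{i-1}-2P_i+P_{i+1}\ge\pi_{i-1}/4=2\delta_i.
\]
It follows that \(P_i\ge\pi_i\sigma'(1)\ge\pi_i/2\). By induction,
\(w_T\ge P_{T-1}\ge\pi_{T-1}/2=4\delta_T\).

Let \(x\in Z_U\). If \(\norm{u(x)}\ge1/16\), its gap is at least
\(G_0\ge\delta_T^2\). Otherwise \(\norm{u(x)-u(x^\star)}\ge3\delta_T\). The map
\(u\) is \(\frac32\)-Lipschitz on the ball \(\{\norm u\le1/16\}\), so
\(d(x,x^\star)\ge2\delta_T\). By \eqref{eq:growth}, the gap is again at least
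\(\delta_T^2\). Finally,
\(\delta_{i+1}/\ell=(\delta_i/\ell)^{p+1}/8\ge(\delta_i/\ell)^{p+2}\).
Lemma~\ref{lem:hiding} shows that \(T\) queries are necessary whenever
\[
 \eps<2\mu\ell^2(c_3/8)^{2(p+2)^{T-1}}.
\]
The complexity is thus at least
\(\log\log(e^e+\mu\ell^2/\eps)/\log(p+2)-C_p\). It is also at least
\(\max\{1,c_2\Np/2\}\), and the two estimates together prove the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
For the upper bound, apply Proposition~\ref{prop:localization} and then
Proposition~\ref{prop:epoch}, both with the given \(N\), and with
\(D=\min\{R,4/(\kappa\sqrt N)\}\). Since \(m+(p+1)/2=2p+1\), the error is
\(O_p(E_N)\). Since \(\kappa R\le N^{2p}\), the cost is \(O_{p,\beta}(N)\).

For the lower bound, take \(\kappa=1\), \(T=N+1\), and
\(r=(G_0/5)\min\{R,T^{-1/2}\}\) in Proposition~\ref{prop:hard}. Then
\(11r\le R\) and \(T^mr^{1-p}\ge T^{2p}\ge\max\{1,R\}\). By
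Lemma~\ref{lem:admissible},
\(\norm{\nabla^{p+1}F_U}\le C_{p,\beta}T^mr^{1-p}\) on the working ball. Hence
\(L_pF_U/(C_{p,\beta}T^mr^{1-p})\) belongs to the class. Its gap on \(Z_U\) is
\(\Omega_{p,\beta}(L_pr^{p+1}T^{-m})=\Omega_{p,\beta}(E_N)\), and
Lemma~\ref{lem:hiding} completes the proof.
\end{proof}

\section{Bounded-curvature geodesically convex lower bound}
\label{sec:g}

The chain of Lemma~\ref{lem:max} also yields a \(g\)-convex instance. Here its
gradient bound \(G\) may be large, so \(r\) need not shrink with \(T\).

\begin{proof}[Proof of Theorem~\ref{thm:g}]
Take \(\kappa=1\), so that \(R\le1\). Fix \(c_4>0\) with
\(5c_4\sinh10+3c_4^2\le1/2\), and put \(r=c_4R\). Use the chain of
Lemma~\ref{lem:max} in \eqref{eq:hard}, with \(M=4\sinh10\). On a neighborhood
of \(\overline B(x_0,10)\), we then have \(F_U=\varrho^2/2+G+h(w)\), where
\(w=U^\top u\). On that ball, convexity of \(h\) and property (c) give
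\[
 Dh(w)[w]\ge h(w)-h(0)\ge-5r\sinh10-3r^2\ge-\tfrac12.
\]
By \eqref{eq:hessian}, \(\nabla^2F_U\succeq g/2\) there. Since
\(11r\le R/17\), inequality \eqref{eq:coercive} holds on the sphere
\(\varrho=11r\) and shows that \(F_U>F_U(x_0)\) on it. By convexity, the
minimizer over \(X\) lies inside this sphere.

By \eqref{eq:chain-rule} and \eqref{eq:radial},
\(\norm{\nabla^{p+1}F_U}\le C_pT^mR^{1-p}\) on \(\overline B(x_0,10)\). Hence
\(2\mu F_U\in\Fg(\Hyp^n;\mu,L_p,R)\) for \(T=\lfloor c_5Q_p^{1/m}\rfloor\),
with \(c_5\) small. For large \(C\) we have \(T\ge1\). Properties (a) and (b)
show that the gap of \(2\mu F_U\) on \(Z_U\cap X\) is at least \(3\mu r^2\).
By Lemma~\ref{lem:hiding}, at least \(T\ge c_5Q_p^{1/m}/2\) queries are needed
when \(\eps\le c_4^2\mu R^2\).
\end{proof}

\section{Discussion}
\label{sec:discussion}

The upper and lower bounds meet at the radius \(1/(\kappa\sqrt T)\). With
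about \(T\) gradients, Proposition~\ref{prop:localization} confines the
minimizer to a ball of this size. Conversely, our chain hides a minimizer at
distance \(r\) for \(T\) queries using gradients of size \(\mu r\sqrt T\), and
Lemma~\ref{lem:criterion} accepts gradients up to order \(\mu/\kappa\). This
gives the same radius. Inside it, the Euclidean relation
\(T^{(3p+1)/2}\asymp Q_p(r)\) applies, and substitution yields
\(T^{2p}\asymp K_p\). The \(g\)-convex construction has no such limit on its
gradient, which explains the separation at \(\kappa R=1\).

Some questions remain. Theorem~\ref{thm:lower} does not cover accuracies
coarser than \(c\mu R_\kappa^2\), nor the constant-factor window
\(K_p\asymp\kappa R\) in which the class becomes empty. It shows that
Theorem~\ref{thm:upper} is optimal over all manifolds with
\(\Sec\le-\kappa^2\), but not on each such manifold or in each fixed
dimension. We do not improve the growing-curvature \(g\)-convex bound of
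\citet{Han26}. Finally, our bounds count queries only. They do not account for
computing the fixed point in Lemma~\ref{lem:step} or the Busemann gradients.

\appendix
\section{Related work}
\label{app:related}

\paragraph{Euclidean higher-order oracle complexity.}
The potential in Proposition~\ref{prop:epoch} descends from \citet{MS13}.
\citet{KG22} and \citet{CHJJS22} removed the parameter search from that
framework in Euclidean space. Smoothed maxima of shifted coordinates are a
standard source of lower bounds \citep{GN15,AH18,GKNS21}, and \citet{Log26}
obtain dimension-free derivative bounds for them by convolution.
Lemma~\ref{lem:max} is a nested variant of this construction. The idea of
proving a doubly logarithmic bound with a chain whose minimizer decays doubly
exponentially is from \citet{ASS19} and \citet{KS20}.

\paragraph{Geodesically convex optimization.}
\citet{CB22} build hard instances from compactly supported perturbations of a
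squared distance. Lemma~\ref{lem:criterion} gives conditions under which such
a perturbation preserves \(h\)-convexity. Lemma~\ref{lem:radius} is a
higher-order counterpart of the fact that the first-order condition number
grows at least linearly with the radius of a hyperbolic ball
\citep{HM21,CB23}. \citet{Wu26} and \citet{Cri26} recently determined the
deterministic first-order complexity of Lipschitz \(g\)-convex optimization on
hyperbolic space. In that class, curvature multiplies the Euclidean cost.

\paragraph{Horospheres and Busemann functions.}
Curvature-independent methods based on horoballs and Busemann functions were
developed by \citet{LLN24}, \citet{GLLN24}, and \citet{CK25}. The hyperbolic
localization in \citet[Proposition~8]{CK25}, which \citet{Han26} uses, stops
at radius \(4/\kappa\). Proposition~\ref{prop:localization} follows the same
principle of enclosing an intersection in a smaller ball, as does Euclidean
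geometric descent \citep{BLS15}. The comparison \eqref{eq:horoball} makes this
step effective at every radius and under an upper curvature bound alone.

\end{document}
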